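# Local Return-Variance Gap-Dependent Bounds for Model-Free Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider gap-dependent regret in episodic tabular Markov decision processes with $S$ states, $A$ actions and horizon $H$, for learners whose memory is linear in $S$. We introduce Q-Telescope, a variance-reduced multi-step $Q$-learning algorithm. Up to logarithmic factors and an additive term $H^4SA$, each suboptimal action costs the variance of its own return divided by its own gap. Each uniquely optimal action costs a local variance divided by its margin over the second-best action. Only tied optimal actions must be charged at a global rate. To our knowledge, this is the first variance-aware bound, model-free or model-based, that removes the $S/\Delta_{\min}$ term whenever optimal actions are unique. The same algorithm improves the bound of Zhang et al. (2026b) for UCB-Bernstein+ by a factor of order at least $H$ on every instance, and lowers the worst-case coefficient of the inverse gaps from $H^5$ to $H^2$. A lower bound matches our gap-dependent term up to a constant on instances with prescribed gaps and variances. The algorithm also has near-minimax worst-case regret and low switching cost.

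## 1 Introduction

In reinforcement learning (RL), an agent tries to collect as much reward as possible in an environment that it knows only through interaction. A model-based learner estimates the transition kernel, which takes memory quadratic in the number of states. A model-free learner keeps value estimates only.

We study model-free learning in episodic tabular Markov decision processes (MDPs) with $S$ states, $A$ actions and step-dependent transitions, over $K$ episodes of $H$ steps. With $T=KH$, the minimax regret is of order $\sqrt{H^2SAT}$ up to logarithmic factors, and model-free algorithms attain it for large $T$ (Jin et al., 2018; Zhang et al., 2020; Li et al., 2023). On a fixed MDP, the regret can instead be polylogarithmic in $T$, with a coefficient governed by the suboptimality gaps $\Delta_h(s,a)$.

The first model-free bounds of this type depend only on the smallest positive gap $\Delta_{\min}$ (Yang et al., 2021; Zheng et al., 2025). Fine-grained bounds, which sum over individual gaps, were given for AMB by Xu et al. (2021) and for UCB-Hoeffding by Zhang et al. (2026a). Zhang et al. (2026b) then made such a bound variance-aware. Suppressing logarithms, their Theorem 3.1 bounds the expected regret of UCB-Bernstein+ by

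$$
\inf_{0<\beta\le H}\Bigg\{\sum_{h}\sum_{\Delta_h(s,a)>0}\frac{H^3(\mathbb Q_h^\star+\beta^2)}{\Delta_h(s,a)}+\sum_h\frac{H\big(\sum_{t>h}\sqrt{(\mathbb Q_t^\star+\beta^2)|Z_{\mathrm{opt},t}|}\big)^2}{\Delta_{\min,h}}+\frac{H^6SA}{\beta}\Bigg\}.\tag{1}
$$

Here $\mathbb Q_h^\star$, $\Delta_{\min,h}$ and $Z_{\mathrm{opt},h}$ are the largest one-step variance, the smallest positive gap and the set of optimal pairs at step $h$.

This bound has three weaknesses. Its worst-case coefficient is $H^5$, whereas the model-based MVP algorithm achieves $H^2$ up to logarithms (Chen et al., 2025). It charges every action for the largest variance at its step. Finally, its middle term multiplies the smallest inverse gap by the number of optimal actions, which is at least $S$.

MVP also uses a maximal variance and pays for every optimal action. Indeed, a term $S/\Delta_{\min}$ is unavoidable for standard optimistic algorithms (Simchowitz and Jamieson, 2019). AMB escapes it through multi-step returns, but has coefficient $H^5$ and does not adapt to variance. In a bandit, by contrast, an arm costs its own variance over its own gap (Audibert et al., 2009). We therefore ask:

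> *Can a model-free learner pay, for each action, only a local variance over a local gap, with the optimal power of the horizon?*

Up to logarithmic factors, the answer is yes, except for tied optimal actions, where a global cost is known to be necessary (Xu et al., 2021). Our contributions are as follows.

**Local Return-Variance Regret (Theorem 3.1).** Q-Telescope removes all three weaknesses at once. A second guarantee for the same algorithm improves each term of (1) with no additional logarithmic factor. It also recovers, without a model, the leading terms of Chen et al. (2025) and Dann et al. (2021).

**A Matching Lower Bound (Theorem 3.3).** The gap-dependent term is tight up to a constant on a family of MDPs whose gaps and variances can be prescribed action by action.

**Switching Cost and Worst-Case Guarantees (Theorems 3.4 and 3.5).** With unique optimal actions, the expected local switching cost grows as $\log\log T$. The leading term of the worst-case regret is minimax optimal up to a logarithm.

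**Technical Novelty.** We take multi-step targets from Xu et al. (2021), and stages and reference functions from Zhang et al. (2020). These do not combine directly, because a multi-step target changes whenever an optimal action is identified downstream. Three ingredients resolve this.

(a) We write the target as a telescoping sum over $O(\log H)$ time scales. Each scale pays only for the variance recently added to the target.

(b) We act on the index $2\overline Q-\underline Q$. It propagates errors like an optimistic index, and it also identifies an optimal action once the error falls below a constant fraction of its margin.

(c) We compare the errors with the value functions of a family of auxiliary control problems. This charges each unit of variance along a trajectory once, rather than once for every earlier step.

## 2 Preliminaries

We write $f\lesssim g$ if $f\le Cg$ for a numerical constant $C$. We use the conventions $0/0=0\cdot\infty=c/\infty=0$ and $c/0=\infty$ for $c>0$. Ties are broken by a fixed rule.

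**Tabular Episodic MDP.** A *node* is a pair $z=(s,h)$ of a state and a step. Nodes at step $H+1$ are terminal. A *triple* is a pair $x=(z,a)$ of a nonterminal node and an action. The letter $h$ denotes the step of the node or triple under discussion.

Playing $x$ gives a deterministic reward $r(x)\in[0,1]$ and leads to a node at step $h+1$ with law $\mathbb P_x$. We write $\mathbb P_xf$ for the mean of $f$ under this law. An adversary picks the first node of each episode from a set $\mathcal Z_1$ of step-one nodes, possibly all of them. The nodes and triples of a trajectory are denoted by $z_t$ and $x_t$.

**Policies and Value Functions.** A policy maps nodes to actions. We write $\mathbb E_x^\pi$ for expectation when $x$ is played and $\pi$ is followed afterwards. The value of $\pi$ is $V^\pi$. The optimal values vanish at terminal nodes and satisfy $Q^\star(x)=r(x)+\mathbb P_xV^\star$ and $V^\star(z)=\max_aQ^\star(z,a)$. If episode $k$ starts at $z_1^k$ and uses $\pi^k$, then

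$$\mathrm{Regret}(T)=\sum_{k=1}^K(V^\star-V^{\pi^k})(z_1^k).$$

**Suboptimality Gap.**

**Definition 2.1.** The *gap* of $x=(z,a)$ is $\Delta(x)=V^\star(z)-Q^\star(x)$. The triples with positive and zero gap form $Z_{\mathrm{sub}}$ and $Z_{\mathrm{opt}}$. The *margin* of $x\in Z_{\mathrm{opt}}$ is $g(x)=\min_{a'\ne a}\Delta(z,a')$, and $Z_{\mathrm{mul}}=\{x\in Z_{\mathrm{opt}}:g(x)=0\}$. A policy is *optimal* if it plays a zero-gap action at every node.

We assume $Z_{\mathrm{sub}}\neq\emptyset$, since otherwise the regret is zero. We set $\Delta_{\min,h}=\infty$ if step $h$ has no positive gap.

**Local Variances.**

**Definition 2.2.** Let $\sigma^2(x)$ be the variance of $V^\star$ under $\mathbb P_x$, and let $\mathrm{Var}^\pi(x)=\mathbb E_x^\pi\sum_{t\ge h}\sigma^2(x_t)$. Put

$$\mathrm{Var}^\star(x)=\max_{\pi\text{ optimal}}\mathrm{Var}^\pi(x),\qquad \mathrm{Var}^{\max}(x)=\max_\pi\mathrm{Var}^\pi(x).$$

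For optimal $\pi$, the number $\mathrm{Var}^\pi(x)$ is the variance of the return collected from $x$ onward. Lemma B.2 gives $\sigma^2\le\mathrm{Var}^\star\le\mathrm{Var}^{\max}\le2H^2$. The quantity $\mathbb Q_h^\star$ in (1) is the maximum of $\sigma^2$ over step $h$.

The next definition adapts the clipping condition of Dann et al. (2021).

**Definition 2.3.** A node is *on-path* if some optimal policy reaches it from $\mathcal Z_1$ with positive probability. A *deviation* is a suboptimal triple at an on-path node. A function $p$ from triples to $[0,\infty]$ is *admissible* if

$$\mathbb E_x^\pi\sum_{t\ge h}p(x_t)\le\mathbb E_x^\pi\sum_{t\ge h}\Delta(x_t)\quad\text{for every deviation }x\text{ and every policy }\pi .$$

With an empty maximum read as zero, let

$$\kappa^\star=\max_{x\text{ deviation}}\ \max_\pi\frac{\mathrm{Var}^\pi(x)}{\mathbb E_x^\pi\sum_{t\ge h}\Delta(x_t)}\ \le\ \frac{2H^2}{\Delta_{\min}}.$$

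**Local Switching Cost.** As in Bai et al. (2019), $N_{\mathrm{switch}}$ is the number of pairs $(k,z)$ with $k<K$ and $\pi^{k+1}(z)\ne\pi^k(z)$.

We use three logarithmic factors:

$$\iota=4\log(3SAT),\qquad \ell=\log(2H),\qquad \iota_\Delta=\log\big(2+\min\{K,H^4\iota/\Delta_{\min}\}\big)\le\iota .$$

## 3 Main Results

### 3.1 Q-Telescope Algorithm

The algorithm needs only $S,A,H,K$. It keeps estimates $\overline Q(x)$ and $\underline Q(x)$, initially $H+1-h$ and $0$. Put $\overline V(z)=\max_a\overline Q(z,a)$, $\underline V(z)=\max_a\underline Q(z,a)$ and $W=\overline V-\underline V$. These functions and the reference $R$ below vanish at terminal nodes. A superscript $k$ refers to the start of episode $k$.

**Settled nodes.** A nonterminal node $z$ becomes *settled with action $a$* as soon as

$$\underline Q(z,a)\ge\overline Q(z,a')\quad\text{for all }a'\ne a.\tag{2}$$

Its status and action never change afterwards. Let $\mathcal D^k$ be the set of settled nodes. The policy $\pi^k$ plays the settled action on $\mathcal D^k$. Elsewhere,

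$$\pi^k(z)=\arg\max_a\big(2\overline Q^k-\underline Q^k\big)(z,a).\tag{3}$$

**References.** Each node keeps a list of records $(k,\underline V^k(z),W^k(z))$, beginning with $k=1$. A new record is added when the last recorded width exceeds $1/K$ and the current width is at most half of it. The reference $R^k(z)$ is the value of $\underline V$ in the latest record with time stamp at most $k$. We also store the episode in which each node was settled. Thus $R^k$ and $\mathcal D^k$ remain available for every past $k$.

**Targets.** Each triple runs two estimators: a one-step mode $j=0$ with $\mathcal D_0^k=\emptyset$, and a multi-step mode $j=1$ with $\mathcal D_1^k=\mathcal D^k$. For a trajectory through $x$ and a function $U$ on nodes, define

$$\tau_j^k=\min\{t>h:z_t\notin\mathcal D_j^k\},\qquad G_j^k(U)=\sum_{t=h}^{\tau_j^k-1}r(x_t)+U(z_{\tau_j^k}).$$

The target $G_j^k(R^k)$ can be evaluated on the trajectory of any episode from $k$ onward.

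**Stages and blocks.** The visits to a triple are cut into stages of lengths $e_1=H$ and $e_{q+1}=\lfloor(1+1/H)e_q\rfloor$. Let $L=\lfloor\log_2H\rfloor$. For a *level* $0\le i\le L$ and $m\ge1$, the *block* $(i,m)$ consists of stages $(m-1)2^i+1,\dots,m2^i$.

If $i<L$ and $m\ge2$, the *parent* of $(i,m)$ is $(i+1,\lfloor m/2\rfloor)$. Every other block is a *root*. The path from stage $q$ to its root is

$$\mathcal P_q=\{(i,\lfloor q/2^i\rfloor):0\le i\le L,\ 2^i\le q\}.$$

When stage $q$ ends, this path consists of the latest completed block at each level.

**Summands.** Fix a triple and a mode $j$. For a block $b$, let $n_b$ be its number of visits and $k_b$ the episode of its first visit. Put $F_b=G_j^{k_b}(R^{k_b})$. Let $F_b^-$ be $F_{b'}$ if $b$ has parent $b'$, and zero if $b$ is a root. A visit in episode $k$ contributes to each block $b$ that contains it the summands

$$
\begin{aligned}
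&\overline X=G_j^k(\overline V^k)-F_b^-,\qquad \underline X=G_j^k(\underline V^k)-F_b^- &&\text{at level }0,\\
&\overline X=\underline X=F_b-F_b^- &&\text{at levels }i\ge1,
\end{aligned}\tag{4}
$$

all evaluated on the trajectory of episode $k$.

Let $\hat{\mathbb E}_b$ and $\hat{\mathbb V}_b$ be the empirical mean and variance over a completed block, both normalized by $n_b$. Put

$$\mathrm{rad}_b(X)=3\sqrt{\hat{\mathbb V}_b[X]\,\iota/n_b}+7H\iota/n_b .$$

At the end of stage $q$, mode $j$ produces

$$\overline U_j=\sum_{b\in\mathcal P_q}\big(\hat{\mathbb E}_b[\overline X]+\mathrm{rad}_b(\overline X)\big),\qquad \underline U_j=\sum_{b\in\mathcal P_q}\big(\hat{\mathbb E}_b[\underline X]-\mathrm{rad}_b(\underline X)\big).\tag{5}$$

**Algorithm 1 (Q-Telescope).** For $k=1,\dots,K$:

1. Run $\pi^k$ for one episode.
2. For every visited triple, at settled and unsettled nodes alike, accumulate the summands (4) in both modes.
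3. For every triple $x$ that has just completed a stage, set $\overline Q(x)\leftarrow\min\{\overline Q(x),\overline U_0,\overline U_1\}$ and $\underline Q(x)\leftarrow\max\{\underline Q(x),\underline U_0,\underline U_1\}$. Project both onto $[0,H+1-h]$.
4. At every node whose estimates changed, update $\overline V$ and $\underline V$, test (2) if the node is unsettled, and add a record if one is due.

For each triple and level, it suffices to keep two moments of the summands for two blocks, and the starting episodes of three blocks. Each node has $O(\log(2T))$ records. The algorithm therefore stores $O(SAH\ell+SH\log(2T))$ numbers.

### 3.2 Theoretical Guarantees

Define the multi-step and one-step complexities

$$\mathcal C_{\mathrm{ms}}=\sum_{x\in Z_{\mathrm{sub}}}\min\Big\{\frac{\mathrm{Var}^\star(x)}{\Delta(x)},\kappa^\star\Big\}+\log(2|Z_{\mathrm{opt}}|)\sum_{x\in Z_{\mathrm{opt}}}\min\Big\{\frac{\mathrm{Var}^{\max}(x)}{g(x)},\kappa^\star\Big\},$$

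$$\mathcal C_{\mathrm{os}}=\inf_{p\text{ admissible}}\ \sum_x\frac{\sigma^2(x)}{p(x)} .$$

**Theorem 3.1.** *For every MDP and every $K$, Q-Telescope satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\lesssim\min\{\ell^3\mathcal C_{\mathrm{ms}},\ \mathcal C_{\mathrm{os}}\}\,\iota+H^4SA\,\iota\,\iota_\Delta .$$

The proof is in Appendix F. A positive margin is the gap of a suboptimal action at the same node. So, with $\mathsf V=\max_x\mathrm{Var}^{\max}(x)\le2H^2$, the theorem implies

$$\mathbb E[\mathrm{Regret}(T)]\lesssim\ell^3\log(SAH)\Bigg(\sum_{x\in Z_{\mathrm{sub}}}\frac{\mathsf V}{\Delta(x)}+\frac{\mathsf V\,|Z_{\mathrm{mul}}|}{\Delta_{\min}}\Bigg)\iota+H^4SA\,\iota\,\iota_\Delta .$$

The table lists the cost of one triple, omitting logarithms. In it, $\mathsf V^c$ is the minimum of $H^2$ and the maximum conditional total variance of Chen et al. (2025).

| Algorithm | Model-free | Suboptimal triple | Uniquely optimal triple |
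|---|---|---|---|
| UCB-Hoeffding | yes | $H^5/\Delta(x)$ | up to $H^5/\Delta_{\min}$ |
| AMB | yes | $H^5/\Delta(x)$ | $H^5/g(x)$ |
| UCB-Bernstein+ | yes | $H^3(\mathbb Q_h^\star+\beta^2)/\Delta(x)$ | up to $H^5/\Delta_{\min}$ |
| MVP | no | $\mathsf V^c/\Delta(x)$ | $\mathsf V^c/\Delta_{\min}$ |
| Q-Telescope | yes | $\mathrm{Var}^\star(x)/\Delta(x)$ | $\mathrm{Var}^{\max}(x)/g(x)$ |

For example, suppose that optimal actions are unique, one triple has gap $\epsilon$, and all other positive gaps are of constant order. In the worst case over variances, the coefficient of $1/\epsilon$ is $H^5S$ in (1), $H^3S$ for MVP and $H^5$ for AMB. Ours is $H^2$, again omitting logarithms.

The one-step complexity permits comparisons with no logarithmic loss.

**Proposition 3.2.** *The quantity $\mathcal C_{\mathrm{os}}/2$ is at most each of the following:*

(a) $\displaystyle\sum_{x\in Z_{\mathrm{sub}}}\frac{\sigma^2(x)}{\Delta(x)}+|Z_{\mathrm{opt}}|\,\kappa^\star$;

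(b) $\displaystyle\sum_{x\in Z_{\mathrm{sub}}}\frac{\sigma^2(x)}{\Delta(x)}+\sum_h\frac{\big(\sum_{t>h}\sqrt{\mathbb Q_t^\star|Z_{\mathrm{opt},t}|}\big)^2}{\Delta_{\min,h}}$;

(c) $\displaystyle\sum_{\overline{\mathrm{gap}}(x)>0}\frac{\sigma^2(x)}{\overline{\mathrm{gap}}(x)}$, *if there is one initial node and $\overline{\mathrm{gap}}$ is the return gap of Dann et al. (2021).*

By (b), Theorem 3.1 improves the three terms of (1) by factors of order at least $H^3$, $H$ and $H$, for every MDP and every $\beta$. On deterministic MDPs only our additive term remains, whereas the bound that Zhang et al. (2026b) derive from (1) grows as $\Delta_{\min}^{-1/3}$.

When all nodes are reachable, $\mathsf V\le2\mathsf V^c$, so (a) is at most a constant times the leading coefficient for MVP. Part (c) is the leading coefficient of Dann et al. (2021). The additive term for MVP is quadratic in $S$, while ours is linear. UCB-Hoeffding has a smaller additive term, $H^3SA$.

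We next show that the ratio of variance to gap cannot be reduced.

**Theorem 3.3.** *Let $S\ge5$ and $A,H\ge2$. Let $\mathcal Y$ be a nonempty set of triples that use $S-4$ given states and steps $h\le H/2$, and that omits at least one action at every node. For $x\in\mathcal Y$, choose numbers with $0<H\Delta_x\le\varsigma_x\le H^2/32$. There is an MDP with i.i.d. initial states that has the following properties.*

(a) *$Z_{\mathrm{sub}}=\mathcal Y$. On this set, $\Delta(x)=\Delta_x$ and $\sigma^2(x)=\mathrm{Var}^\star(x)=\varsigma_x$. Also $\mathcal C_{\mathrm{os}}\le\sum_{x\in\mathcal Y}\varsigma_x/\Delta_x$.*

(b) *Let $K\ge(32SH/\min\{\Delta_{\min},1\})^8$. Any algorithm with expected regret at most $K^{3/4}$ on all MDPs of this size has, on this MDP,*

$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{\log K}{32}\sum_{x\in\mathcal Y}\frac{\varsigma_x}{\Delta_x}.$$

The proof, in Appendix G, adapts the construction of Chen et al. (2025) so that each triple has its own variance. The remaining two results are proved in Appendix H.

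**Theorem 3.4.** *Q-Telescope satisfies $\mathbb E[N_{\mathrm{switch}}]\lesssim H|Z_{\mathrm{mul}}|\log(1+K/|Z_{\mathrm{mul}}|)+H^2SA\,\iota_\Delta$.*

In the high-probability switching bound of Zhang et al. (2026b), the coefficient of $\log K$ is $H|Z_{\mathrm{opt}}|\ge H^2S$. In our bound on the expectation, it vanishes when optimal actions are unique.

**Theorem 3.5.** *Let $\mathsf V_1\le2H^2$ be the maximum of $\mathrm{Var}^{\max}$ over step one. Q-Telescope satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\lesssim\sqrt{\mathsf V_1SAT\iota}+H^4SA\iota^2,$$

*and always $N_{\mathrm{switch}}\le4H^2SA\log(1+K/(H^2SA))$.*

In particular, Q-Telescope meets the hypothesis of Theorem 3.3(b) once $K$ exceeds a polynomial in $S,A,H$. In that range $\iota\lesssim\log K$, so the gap-dependent term of Theorem 3.1 matches the lower bound up to a constant.

## 4 Our Technical Tool: Telescoping Multi-Step Targets

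This section outlines the argument. The appendices contain the proofs.

Errors must pass through $H$ steps without growing exponentially. A triple with $N$ visits therefore uses current value estimates only from its last stage, which has about $N/H$ samples. Estimating the entire target from these samples inflates the variance by a factor $H$.

A reference function avoids this loss for one-step targets. A fixed target is estimated from a long window, and only a small correction is estimated from the last stage. For multi-step targets the correction need not be small. When a downstream node settles, the target gains a new piece of trajectory, whose variance can be of order $H^2$ however accurate the references are.

Let $v_u$ be the variance of $G_j^k(V^\star)$ at the $u$-th visit to a triple. Settled nodes stay settled, so the exit times increase. The targets are then one martingale stopped at increasing times, and the difference between those of visits $u'\le u$ has variance exactly $v_u-v_{u'}$.

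Hence a non-root block in (4) pays only for the growth of $v$ over three consecutive blocks. A sudden increase inflates the radius at a fine level only briefly, until a coarser level takes it over. Write $\varepsilon_u$ for the error of the index at visit $u$, and $d_u$ for the expected error at the exit node. Lemma E.3 shows that, in the multi-step mode,

$$\sum_{u\le N}\varepsilon_u\le\Big(1+\frac2H\Big)\sum_{u\le N}d_u+O\Bigg(\sqrt{\ell^3\iota\sum_{u\le N}v_u}+H^3\iota\log(2+N)\Bigg).$$

This inequality controls only initial segments of the visits. That is enough, because errors decrease in time: the visits at which the error exceeds a fixed threshold form an initial segment.

For thresholds we use the optimal values of an auxiliary MDP that rewards variance at a rate proportional to $1/\kappa$ and penalizes gaps. At an unsettled node, an optimal action that is played has error at least a third of its margin. This yields, for every $\kappa$, a bound on the total variance accumulated by all optimal triples with $\mathrm{Var}^{\max}/g\le\kappa$. Summing over dyadic values of $\kappa$ gives $\mathcal C_{\mathrm{ms}}$.

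## 5 Conclusion

Q-Telescope combines local variances, local gaps and the optimal power of $H$ with memory linear in $S$. Our guarantees concern expected regret. We do not know whether the factors $\ell^3$ and $\log(2|Z_{\mathrm{opt}}|)$ are necessary, and we do not claim that the additive term is optimal. The lower bound establishes tightness on a family of instances, not on every MDP.

---

# Appendix

Appendix A discusses related work. Appendices B–E develop the tools, and Appendices F–H prove the results of Section 3.

## A Related Work

**Online RL for Tabular Episodic MDPs.** Azar et al. (2017) and Zhang et al. (2024) give near-minimax model-based algorithms. Zhang et al. (2020) brought reference functions to model-free regret minimization. Li et al. (2023) use the distance between upper and lower estimates to decide when a reference is accurate. Zhou et al. (2023) update references logarithmically many times. Our records combine these two rules and retain the earlier versions.

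**Gap-Dependent RL.** Clipping errors at gap-dependent thresholds is due to Simchowitz and Jamieson (2019), and Dann et al. (2021) allow general thresholds. Chen et al. (2025) weight gaps by variances. Lemma F.1 draws on all three. Our settled nodes are the decided states of Xu et al. (2021). Zhang et al. (2026a) identified problems in the original analysis of AMB and gave a repaired version. Variance-aware gap-dependent bounds have recently been obtained for contextual action sets (Chen and Zhang, 2026) and for known transitions (Li et al., 2026).

**Variance Reduction at Several Scales.** Estimating a telescoping sum with different sample sizes is the principle of multilevel Monte Carlo (Giles, 2008). It also appears in nested variance reduction (Zhou et al., 2018) and in value iteration with a generative model (Jin et al., 2024). We apply it to returns stopped at changing exit times.

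**RL with Low Switching Cost.** Bai et al. (2019) and Zhang et al. (2020) obtain logarithmic local switching cost for $Q$-learning. Qiao et al. (2022) obtain doubly logarithmic switching cost with $\sqrt T$ regret by a model-based method.

## B Auxiliary Lemmas

The first lemma is a martingale version of the empirical Bernstein inequality (Audibert et al., 2009; Maurer and Pontil, 2009). We include a proof because the conditional means may vary.

**Lemma B.1.** *Let $X_1,\dots,X_n\in[-H,H]$ be adapted, with empirical variance $\hat{\mathbb V}$. Let $\mathbb E_u$ denote expectation given the past before $X_u$. Fix $c\in[0,H]$. With probability at least $1-7n^2e^{-\iota}$,*

$$\Big|\sum_u(X_u-\mathbb E_uX_u)\Big|\le3\sqrt{n\hat{\mathbb V}\iota}+7H\iota,\tag{6}$$

$$n\hat{\mathbb V}\le2\sum_u\mathbb E_u(X_u-c)^2+4H^2\iota.\tag{7}$$

*Proof.* Take $c'\in\{rH/n:r\in\mathbb Z,|r|\le n\}$ and $\lambda\in\{2^{-r}/(4H):r=0,\dots,n-1\}$. Let $Y_u=\pm(X_u-c')$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have $\mathbb E_ue^{\lambda Y_u-\lambda^2Y_u^2}\le e^{\lambda\mathbb E_uY_u}$. By Markov's inequality and a union bound, with probability at least $1-6n^2e^{-\iota}$,

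$$\Big|\sum_u(X_u-\mathbb E_uX_u)\Big|\le\lambda\sum_u(X_u-c')^2+\iota/\lambda\quad\text{for all these }c',\lambda .$$

Choose $c'$ within $H/n$ of the empirical mean. The sum of squares is then at most $U:=n\hat{\mathbb V}+H^2\le(n+1)H^2$. Choose the largest grid value $\lambda\le\sqrt{\iota/U}$, which exists because $\iota\ge1$. The right side is at most $3\sqrt{\iota U}+4H\iota$, which gives (6).

For (7), let $Y_u=(X_u-c)^2/(4H^2)\in[0,1]$. Then $\mathbb E_ue^{Y_u}\le e^{2\mathbb E_uY_u}$, so $\sum_uY_u\le2\sum_u\mathbb E_uY_u+\iota$ with probability at least $1-e^{-\iota}$. Finally, $n\hat{\mathbb V}\le\sum_u(X_u-c)^2$. ∎

**Lemma B.2.** *$\mathrm{Var}^\pi(x)\le2H^2$ for all $\pi$ and $x$.*

*Proof.* We have $\sigma^2(x_t)=\mathbb P_{x_t}(V^\star)^2-(\mathbb P_{x_t}V^\star)^2$ and $0\le\mathbb P_{x_t}V^\star\le V^\star(z_t)\le H$. Shifting the index in the first term gives

$$\mathrm{Var}^\pi(x)\le\mathbb E_x^\pi\sum_{t>h}\big[V^\star(z_t)^2-(\mathbb P_{x_t}V^\star)^2\big]\le2H\,\mathbb E_x^\pi\sum_{t>h}\big[V^\star(z_t)-V^\star(z_{t+1})\big]\le2H^2.\qquad∎$$

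## C Basic Properties of Q-Telescope

**Lemma C.1.** *The block sizes $n_{i,m}$ and the paths $\mathcal P_q$ have the following properties.*

(a) *$1+2^i/(2H)\le n_{i,m+1}/n_{i,m}\le3$. Also $n_{i,1}\le3\cdot2^iH$ and $n_{i+1,1}\ge2n_{i,1}$.*

(b) *$N$ visits complete at most $4H\log(1+N/H^2)$ stages.*

(c) *The parent of $(i,m)$ has the same first visit as $(i,m-1)$ or $(i,m-2)$. Moreover, $(i,m)\in\mathcal P_q$ exactly when stage $q+1$ lies in $(i,m+1)$.*

*Proof.* Since $e_q\ge H$, we have $1+1/(2H)\le e_{q+1}/e_q\le1+1/H$. Part (a) follows by comparing stages $2^i\le H$ positions apart. The first $q$ stages contain at least $2H^2((1+\frac1{2H})^q-1)$ visits, which gives (b). Part (c) follows from the definitions. ∎

Let $\mathbb E_x^k$ denote expectation over a trajectory that starts with $x$ and follows $\pi^k$, with everything computed before episode $k$ held fixed. This is the conditional law of the remaining trajectory when $x$ is visited in episode $k$. Settled actions never change, which gives the following fact.

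> **(S)** If $k'\le k$, the trajectory up to the node at step $\tau_j^{k'}$ has the same law under $\mathbb E_x^k$ as under $\mathbb E_x^{k'}$.

Put $\overline y_j^k(x)=\mathbb E_x^kG_j^k(\overline V^k)$ and $\underline y_j^k(x)=\mathbb E_x^kG_j^k(\underline V^k)$. By (S), the target $F_b$ has the same conditional mean at every visit from episode $k_b$ onward. These means cancel along $\mathcal P_q$, so

$$\sum_{b\in\mathcal P_q}\big(\text{average conditional mean of }\overline X\text{ in }b\big)=\operatorname{avg}_q\overline y_j .\tag{8}$$

Here $\operatorname{avg}_q$ averages over the episodes of the visits in stage $q$. The same identity holds for $\underline X$ and $\underline y_j$.

## D Probability Events

Apply Lemma B.1 to the summands $\overline X$ and $\underline X$ of every triple, mode and block. Take $c=Q^\star(x)$ for roots and $c=0$ otherwise. Sequences that are not completed are padded with zeros. The projection in Algorithm 1 keeps all summands in $[-H,H]$.

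At most $2K/H$ blocks of a triple can be completed, each of size at most $K$. The probability that any of the inequalities fails is therefore at most $56SAK^3e^{-\iota}\le1/K$.

Call episode $k$ *good* if (6) and (7) hold for all blocks completed before it. This is determined before the episode starts, and the good episodes form an initial segment. The regret of a policy equals the expected sum of the gaps along its trajectory. Hence

$$\mathbb E[\mathrm{Regret}(T)]\le\mathfrak R+H,\qquad\text{where }\mathfrak R=\mathbb E\sum_{k\text{ good}}\sum_{h}\Delta(x_h^k).\tag{9}$$

By (6) and (8), all estimates (5) computed before a good episode satisfy

$$0\le\overline U_j-\operatorname{avg}_q\overline y_j\le2\sum_{b\in\mathcal P_q}\mathrm{rad}_b(\overline X),\qquad 0\le\operatorname{avg}_q\underline y_j-\underline U_j\le2\sum_{b\in\mathcal P_q}\mathrm{rad}_b(\underline X).\tag{10}$$

## E Properties of Value Function Estimates

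Define the errors

$$\varepsilon^k(x)=(2\overline Q^k-\underline Q^k-Q^\star)(x),\qquad\varepsilon^k(z)=(2\overline V^k-\underline V^k-V^\star)(z).$$

Let $\xi_t=V^\star(z_{t+1})-\mathbb P_{x_t}V^\star$. If the settled actions are optimal, the Bellman equation gives

$$G_j^k(U)=Q^\star(x)+\sum_{h\le t<\tau_j^k}\xi_t+(U-V^\star)(z_{\tau_j^k}).\tag{11}$$

**Lemma E.1.** *The following hold in every good episode $k$.*

(a) *$\underline Q^k\le Q^\star\le\overline Q^k$, and the projection has never changed a value. If $z$ is settled with action $a$, then $a$ is optimal, $\overline V^k(z)=\overline Q^k(z,a)$ and $\underline V^k(z)=\underline Q^k(z,a)$.*

(b) *All errors lie in $[0,2H]$. At every node, $W^k\le\varepsilon^k$ and $|R^k-V^\star|\le2\varepsilon^k+1/K$.*

(c) *If $x=(z,\pi^k(z))$, then $\varepsilon^k(z)+\Delta(x)\le\varepsilon^k(x)$.*

(d) *If in addition $z\notin\mathcal D^k$ and $x\in Z_{\mathrm{opt}}$, then $\varepsilon^k(x)\ge g(x)/3$.*

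*Proof.* (a) Use induction on $k$. By the hypothesis and (11), $\underline y_j^{k'}\le Q^\star\le\overline y_j^{k'}$ for $k'<k$. By (10), every estimate computed so far satisfies $\underline U_j\le Q^\star\le\overline U_j$. This gives the first two claims. In particular, $\overline Q$ has only decreased and $\underline Q$ has only increased, so (2) persists after settling. Thus, for $a'\ne a$,

$$\overline Q^k(z,a)\ge Q^\star(z,a)\ge\underline Q^k(z,a)\ge\overline Q^k(z,a')\ge Q^\star(z,a')\ge\underline Q^k(z,a'),$$

which gives the remaining claims.

(b) At a node, $\varepsilon^k=W^k+(\overline V^k-V^\star)\in[W^k,2W^k]$, and similarly at a triple. The error of the reference is at most the last recorded width. By the recording rule, that width is at most $\max\{2W^k,1/K\}$.

(c) We must show $(2\overline V^k-\underline V^k)(z)\le(2\overline Q^k-\underline Q^k)(x)$. At a settled node, (a) gives equality. Otherwise, the left side is at most the index (3) of an action maximizing $\overline Q^k(z,\cdot)$, and $x$ has the largest index.

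(d) Since (2) fails, some other action $a'$ has $\overline Q^k(z,a')>\underline Q^k(x)$. By (3),

$$(2\overline Q^k-\underline Q^k)(x)\ge(2\overline Q^k-\underline Q^k)(z,a')\ge2\underline Q^k(x)-Q^\star(z,a').$$

Therefore

$$g(x)\le Q^\star(x)-Q^\star(z,a')\le2(\overline Q^k-Q^\star)(x)+3(Q^\star-\underline Q^k)(x)\le3\varepsilon^k(x).\qquad∎$$

Define the exit error and the target variance by

$$d_j^k(x)=\mathbb E_x^k\,\varepsilon^k(z_{\tau_j^k}),\qquad v_j^k(x)=\mathbb E_x^k\sum_{h\le t<\tau_j^k}\sigma^2(x_t).$$

In good episodes, (11) gives $d_j^k=2\overline y_j^k-\underline y_j^k-Q^\star$.

**Lemma E.2.** *Over the good episodes, $d_j^k(x)$ is nonincreasing and $v_j^k(x)$ is nondecreasing in $k$. Moreover, $v_0^k(x)=\sigma^2(x)$ and $v_1^k(x)\le\mathrm{Var}^\star(x)$.*

*Proof.* The claims on $v$ follow from (S), because $\mathcal D^k$ grows and its actions extend to an optimal policy. The claim on $d_0^k$ holds because $\varepsilon^k$ is nonincreasing.

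For $d_1^k$, fix a good episode $k$. We prove by backward induction on the step of $x$ that

$$\overline y_1^k(x)\le\overline y_j^{k'}(x)\ \text{ for all }k'\le k,\ j\in\{0,1\},\qquad\text{and}\qquad\overline y_1^k(x)\le\overline Q^k(x).$$

Since $\mathcal D_j^{k'}\subseteq\mathcal D^k$, we have $\tau_j^{k'}\le\tau_1^k$. Condition on the trajectory up to the node $z$ at step $\tau_j^{k'}$. If $z\notin\mathcal D^k$, the rest of $G_1^k(\overline V^k)$ equals $\overline V^k(z)$. If $z$ is settled with action $a$, the rest has conditional mean

$$\overline y_1^k(z,a)\le\overline Q^k(z,a)=\overline V^k(z),$$

by induction and Lemma E.1(a). In both cases the mean is at most $\overline V^{k'}(z)$. Together with (S), this proves the first inequality.

Next, $\overline Q^k(x)$ equals either $H+1-h$ or an earlier estimate $\overline U_j$. The former bounds every target. By (10), the latter is at least an average of values $\overline y_j^{k'}(x)$ with $k'<k$. This proves the second inequality.

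The same argument with inequalities reversed, and initial value $0$, shows that $\underline y_1^k$ is nondecreasing. Hence $d_1^k$ is nonincreasing. ∎

Put $\gamma_0=1$ and $\gamma_1=\ell^3$.

**Lemma E.3.** *Fix a triple $x$ and a mode $j$. Suppose that $x$ is visited at least $N\ge1$ times in good episodes. Let $\varepsilon_u,d_u,v_u$ be the values of $\varepsilon^k(x),d_j^k(x),v_j^k(x)$ at its $u$-th visit. Put $D=\sum_{u\le N}d_u$ and $\mathcal V=\sum_{u\le N}v_u$. Then, for a numerical constant $C$,*

$$\sum_{u\le N}\varepsilon_u\le\Big(1+\frac2H\Big)D+C\sqrt{\gamma_j\iota\mathcal V}+CH^3\iota\log(2+N).$$

*Proof.* Let $M_i$ be the number of level-$i$ blocks completed before visit $N$. By Lemma C.1(b), $M_i\lesssim2^{-i}H\log(2+N)$.

**Step 1: reduction to the radii.** The first stage contributes at most $2H^2$. For a visit $u$ in stage $q+1$, the update rule and (10) give

$$\varepsilon_u\le\operatorname{avg}_qd+4\sum_{b\in\mathcal P_q}\big(\mathrm{rad}_b(\overline X)+\mathrm{rad}_b(\underline X)\big).$$

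We have $e_{q+1}\le(1+1/H)e_q$. By Lemma C.1(a) and (c), each block $b$ appears on the right for at most $3n_b$ visits. Hence

$$\sum_{u\le N}\varepsilon_u\le2H^2+\Big(1+\frac1H\Big)D+12\sum_{i=0}^L\sum_{m\le M_i}n_{i,m}\big(\mathrm{rad}_{i,m}(\overline X)+\mathrm{rad}_{i,m}(\underline X)\big).\tag{12}$$

**Step 2: one radius.** Fix a level $i$ with $M:=M_i\ge1$, and write $n_m=n_{i,m}$. For $1\le m\le M+1$, let $\nu_m$ and $\delta_m$ be the values of $v$ and $d$ at the first visit of $(i,m)$. For $m\le0$, put $\nu_m=0$ and $\delta_m=2H$.

Consider a summand $X$ at a visit $u$ in $(i,m)$. Its first target was defined at a visit $u'\le u$ of this block. If the block has a parent, its second target was defined at the first visit $u''$ of $(i,m-1)$ or $(i,m-2)$.

Take $c$ as in Appendix D. By (11), $X-c$ is a sum of terms $\xi_t$ plus at most two errors at exit nodes. The sum runs between the two exit times, or from $h$ to the single exit time if the block is a root. By (S) and orthogonality of martingale differences, its conditional second moment is $v_{u'}-v_{u''}$, or $v_{u'}$ for a root.

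Let $J_m$ be the total of these second moments over the block. Lemma E.2 gives

$$J_M\le\mathcal V,\qquad J_m\le n_m\nu_{m+1},\qquad J_m\le n_m(\nu_{m+1}-\nu_{m-2})\ \text{ if }i<L.\tag{13}$$

Each exit error is at most $H$ in absolute value. By (S), Lemma E.1(b) and Lemma E.2, its conditional absolute mean is at most $2\delta_{m-2}+1/K$. Its second moment is thus at most $H(2\delta_{m-2}+1/K)$. Now (7) and $n_m\le K$ give

$$n_m\,\mathrm{rad}_{i,m}(X)\lesssim\sqrt{\iota J_m}+\sqrt{\iota Hn_m\delta_{m-2}}+H\iota .\tag{14}$$

**Step 3: the last two terms of (14).** Over all levels, the terms $H\iota$ sum to $O(H^2\iota\log(2+N))$. For $m\le3$ we have $n_m\le27\cdot2^iH$, so these middle terms sum to $O(H^2\sqrt\iota)$ over all levels.

For $m\ge4$, we have $n_m\le27n_{m-3}$, and $\delta_{m-2}\le d_u$ for every visit $u$ in $(i,m-3)$. Hence $\sum_{4\le m\le M}n_m\delta_{m-2}\le27D$. By Cauchy–Schwarz, the remaining middle terms sum to at most

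$$\sum_{i=0}^L\sqrt{27\iota HM_iD}\lesssim\sqrt{H^2\iota D\log(2+N)} .$$

By the AM–GM inequality, the total contribution of this step to (12) is at most $D/H+O(H^3\iota\log(2+N))$.

**Step 4: the first term of (14).** It remains to show that the sum of $\sqrt{J_m}$ over all levels and blocks is $O(\sqrt{\gamma_j\mathcal V})$.

*Level $L$.* Here $n_{m+1}\ge\frac54n_m$, since $2^L>H/2$. For $m<M$, (13) gives

$$J_m\le(4/5)^{M-m}n_M\nu_M\le(4/5)^{M-m}\mathcal V .$$

With $J_M\le\mathcal V$, this level contributes $O(\sqrt{\mathcal V})$.

*Levels $i<L$, mode $0$.* Since $v$ is constant, $J_m=0$ for $m\ge2$, and $J_1=n_{i,1}\sigma^2(x)$. The sizes $n_{i,1}$ at least double from level to level, and they are at most $N$ when $M_i\ge1$. These levels together contribute $O(\sqrt{N\sigma^2(x)})=O(\sqrt{\mathcal V})$.

*Levels $i<L$, mode $1$.* Put $\theta_m=\nu_m-\nu_{m-1}\ge0$ and $\bar n_m=n_m+\dots+n_M$. Then

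$$\sum_{m\le M}\theta_m\bar n_m=\sum_{m\le M}n_m\nu_m\le\mathcal V .$$

For $m<M$, (13) gives $J_m\le n_m(\theta_{m-1}+\theta_m+\theta_{m+1})$. Neighboring block sizes differ by a factor of at most three. Hence, by Cauchy–Schwarz,

$$\sum_{m<M}\sqrt{J_m}\lesssim\sum_{m\le M}\sqrt{n_m\theta_m}\le\Big(\mathcal V\sum_{m\le M}\frac{n_m}{\bar n_m}\Big)^{1/2}.$$

With $r=M-m+1$, Lemma C.1(a) gives

$$\frac{\bar n_m}{n_m}\ge\sum_{r'=0}^{r-1}\Big(1+\frac{r'}{2H}\Big)\ge\max\Big\{r,\frac{r^2}{4H}\Big\}.$$

Therefore $\sum_mn_m/\bar n_m\le\sum_{r\le H}1/r+\sum_{r>H}4H/r^2\lesssim\ell$. Including $J_M$, each level contributes $O(\sqrt{\ell\mathcal V})$. There are $O(\ell)$ levels, which completes the proof. ∎

## F Proofs of Theorem 3.1 and Proposition 3.2

### F.1 A comparison lemma

For a finite function $w\ge0$ on triples, define

$$\Psi_w(x)=\max_\pi\mathbb E_x^\pi\Big[\sum_{t\ge h}w(x_t)-\sum_{t>h}\Delta(x_t)\Big].$$

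Setting $\Psi_w=0$ at terminal nodes, dynamic programming gives

$$\Psi_w(x)=w(x)+\mathbb P_x\Psi_w,\qquad\text{where }\Psi_w(z):=\max_a\{\Psi_w(z,a)-\Delta(z,a)\}.\tag{15}$$

Put $w_0=\Delta_{\min}/(12H)$ and $\alpha_h=(1+2/H)^{h-1}\in[1,e^2]$.

Fix a mode $j$, a function $w$, and a set $\mathcal U$ of nodes that satisfies one of the following conditions:

- **(I)** $\mathcal U$ contains all nodes.
- **(II)** $\mathcal U$ is the set of on-path nodes, and $\Psi_w(x)\le\Delta(x)/2$ for every deviation $x$.

A visit to $x=(z,a)$ in episode $k$ is *counted* if $k$ is good, $z\notin\mathcal D_j^k$, and

$$z\notin\mathcal U\qquad\text{or}\qquad\alpha_h\varepsilon^k(x)\ge\Psi_w(x)+(H+1-h)w_0 .$$

Once a visit to $x$ is not counted, no later visit is. So the counted visits are the first $N(x)$ visits, for some random $N(x)$.

Under (II), every visit to a suboptimal triple in a good episode is counted. Indeed, its node is unsettled by Lemma E.1(a). If the node is on-path, Lemma E.1(c) gives $\varepsilon^k(x)\ge\Delta(x)\ge\Psi_w(x)+Hw_0$.

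If the $u$-th visit to $x$ occurs in episode $k$, put $w_u(x)=\mathbb E_x^k\sum_{h\le t<\tau_j^k}w(x_t)$. Define

$$\Gamma=\mathbb E\sum_x\sum_{u\le N(x)}w_u(x),\qquad\Lambda(x)=\mathbb E\sum_{u\le N(x)}v_u(x).$$

**Lemma F.1.** *There is a numerical constant $C_0$ such that, under (I) or (II),*

$$\Gamma+\frac{w_0}2\sum_x\mathbb EN(x)\le C_0\sum_x\sqrt{\gamma_j\iota\Lambda(x)}+C_0H^4SA\,\iota\,\iota_\Delta .\tag{16}$$

*Proof.* Let $\Psi=\Psi_{w+w_0}$, so that $\Psi(x)=\Psi_w(x)+(H+1-h)w_0$. Fix a good episode $k$. Define $f(z)=\alpha_h\varepsilon^k(z)-\Psi(z)$ for $z\notin\mathcal U$, and let $f(z)$ be the positive part of this expression for $z\in\mathcal U$. Then $f=0$ at terminal nodes.

Call a visited nonterminal node outside $\mathcal D_j^k$ an *anchor*. Let $z$ be an anchor, let $x$ be the triple played there, and write $\tau=\tau_j^k$. By Lemma E.1(c), (15) and $\alpha_h\ge1$,

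$$\alpha_h\varepsilon^k(z)-\Psi(z)\le\alpha_h\varepsilon^k(x)-\Psi(x).\tag{17}$$

Suppose first that the visit is not counted. Then $z\in\mathcal U$, and $f(z)=0$ by (17). Also $z_\tau\in\mathcal U$ almost surely. This is trivial under (I). Under (II), it holds because $x$ and all settled actions are optimal. Hence $f(z)-\mathbb E_x^kf(z_\tau)\le0$.

Suppose next that the visit is counted, and that it is the $u$-th visit to $x$. Then $f(z)\le\alpha_h\varepsilon_u-\Psi(x)$, because the right side of (17) is nonnegative when $z\in\mathcal U$. Settled actions have zero gap, so iterating (15) gives

$$\Psi(x)\ge w_u(x)+w_0+\mathbb E_x^k\Psi(z_\tau).$$

Moreover, $\mathbb E_x^kf(z_\tau)\ge\alpha_{h+1}d_u-\mathbb E_x^k\Psi(z_\tau)$. Combining the three inequalities,

$$f(z)-\mathbb E_x^kf(z_\tau)\le\alpha_h\big(\varepsilon_u-(1+2/H)d_u\big)-w_u(x)-w_0 .$$

The node $z_\tau$ is either the next anchor or terminal. So the sum of $f(z)-f(z_\tau)$ over the anchors equals the value of $f$ at the first anchor, or zero if there is none. Only optimal actions precede the first anchor, so it lies in $\mathcal U$ and this value is nonnegative.

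Sum over good episodes and use the tower property. This gives

$$\Gamma+w_0\sum_x\mathbb EN(x)\le\mathbb E\sum_x\alpha_h\sum_{u\le N(x)}\big(\varepsilon_u(x)-(1+2/H)d_u(x)\big).$$

Lemma E.3 holds pathwise, so it applies with $N=N(x)$. By Jensen's inequality, the right side is at most

$$C'\sum_x\sqrt{\gamma_j\iota\Lambda(x)}+C'H^3\iota\sum_x\mathbb E\log(2+N(x)).$$

Finally, take $N_1=2C'H^3\iota/w_0=24C'H^4\iota/\Delta_{\min}$. For $N\le K$, concavity gives $\log(2+N)\le\log(2+\min\{K,N_1\})+N/N_1$. The first term is $O(\iota_\Delta)$. The second contributes $\frac{w_0}2\sum_x\mathbb EN(x)$, which we move to the left. ∎

### F.2 Proof of Theorem 3.1

Write $E=C_0H^4SA\iota\iota_\Delta$. By (9), it suffices to bound $\mathfrak R$.

If $p$ is finite and admissible, then $w=(p+\Delta)/4$ satisfies the inequality in (II). Indeed, for a deviation $x$,

$$\Psi_w(x)\le\max_\pi\mathbb E_x^\pi\Big[\frac12\sum_{t\ge h}\Delta(x_t)-\sum_{t>h}\Delta(x_t)\Big]\le\frac{\Delta(x)}2 .$$

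**The one-step bound.** Truncation preserves admissibility, so it suffices to consider finite $p$. Apply Lemma F.1 under (II), with $j=0$ and $w=(p+\Delta)/4$. Here $\Lambda(x)=\sigma^2(x)\mathbb EN(x)$, and

$$4\Gamma=\sum_xp(x)\mathbb EN(x)+\mathfrak R .$$

By Cauchy–Schwarz,

$$\Gamma\le C_0\sum_x\sqrt{\iota\sigma^2(x)\mathbb EN(x)}+E\le2C_0\Big(\iota\,\Gamma\sum_x\frac{\sigma^2(x)}{p(x)}\Big)^{1/2}+E\tag{18}$$

whenever the last sum is finite. Solving for $\Gamma$ and taking the infimum over $p$ gives $\mathfrak R\lesssim\iota\,\mathcal C_{\mathrm{os}}+E$.

**The multi-step bound.** If $\kappa^\star=0$, every positive multiple of $\sigma^2$ is admissible. Then $\mathcal C_{\mathrm{os}}=0$ and the theorem is already proved. So assume $\kappa^\star>0$.

Apply Lemma F.1 under (II), with $j=1$ and $w=(\sigma^2/\kappa^\star+\Delta)/4$. For the rest of the proof, $N$ and $\Lambda$ refer to this application, and $B$ denotes the right side of (16). Since $4w_u(x)=v_u(x)/\kappa^\star+\Delta(x)$,

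$$\frac1{\kappa^\star}\sum_x\Lambda(x)+\mathfrak R\le4B .\tag{19}$$

Let $\kappa(x)$ be the minimum attached to $x$ in the definition of $\mathcal C_{\mathrm{ms}}$. By Lemma E.2, $\Lambda(x)\le\mathrm{Var}^\star(x)\mathbb EN(x)$. In particular, $\kappa(x)=0$ implies $\Lambda(x)=0$.

*Suboptimal triples.* For $x\in Z_{\mathrm{sub}}$ we have $\Lambda(x)/\kappa(x)\le\Delta(x)\mathbb EN(x)+\Lambda(x)/\kappa^\star$. By (19) and Cauchy–Schwarz,

$$\sum_{x\in Z_{\mathrm{sub}}}\sqrt{\Lambda(x)}\le\Big(4B\sum_{x\in Z_{\mathrm{sub}}}\kappa(x)\Big)^{1/2}.\tag{20}$$

*Optimal triples.* We claim that, for every $\kappa>0$,

$$\sum_{x\in Z_{\mathrm{opt}}:\ \kappa(x)\le\kappa}\Lambda(x)\le4\kappa B .\tag{21}$$

For $\kappa\ge\kappa^\star$, this follows from (19). For $\kappa<\kappa^\star$, apply Lemma F.1 again, now under (I), with $j=1$ and $w'=(\sigma^2/\kappa+\Delta)/4$. Write $\Lambda'$ for the resulting variance sums. Since $w'\ge w$, we have $\Psi_{w'}\ge\Psi_w$. Every visit counted in the second application is therefore counted in the first. Thus $\Lambda'\le\Lambda$, and (16) gives

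$$\sum_x\Lambda'(x)\le4\kappa B .$$

Now let $x\in Z_{\mathrm{opt}}$ have $0<\kappa(x)\le\kappa<\kappa^\star$. Then $g(x)\ge\Delta_{\min}$ and $\mathrm{Var}^{\max}(x)\le\kappa g(x)$. Consequently,

$$\Psi_{w'}(x)+Hw_0\le\frac{\mathrm{Var}^{\max}(x)}{4\kappa}+\frac{\Delta_{\min}}{12}\le\frac{g(x)}3 .$$

By Lemma E.1(d), the second application counts every visit to $x$ in a good episode in which its node is unsettled. Hence $\Lambda'(x)=\Lambda(x)$, which proves (21).

Let $\eta$ be the mean of $\kappa(x)$ over $Z_{\mathrm{opt}}$. If $\eta=0$, the optimal triples contribute nothing. Otherwise, split $Z_{\mathrm{opt}}$ into the class $\kappa(x)\le\eta$ and the classes

$$2^{r-1}\eta<\kappa(x)\le2^r\eta,\qquad1\le r\le\lceil\log_2|Z_{\mathrm{opt}}|\rceil .$$

By (21), the sum of $\Lambda(x)/(\kappa(x)+\eta)$ over each class is at most $8B$. Cauchy–Schwarz now gives

$$\sum_{x\in Z_{\mathrm{opt}}}\sqrt{\Lambda(x)}\lesssim\Big(B\log(2|Z_{\mathrm{opt}}|)\sum_{x\in Z_{\mathrm{opt}}}\kappa(x)\Big)^{1/2}.\tag{22}$$

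Substituting (20) and (22) into the definition of $B$ yields $B\lesssim\sqrt{\ell^3\iota\,\mathcal C_{\mathrm{ms}}B}+E$. Since $B$ is finite, $B\lesssim\ell^3\iota\,\mathcal C_{\mathrm{ms}}+E$. By (19), the same bound holds for $\mathfrak R$. ∎

### F.3 Proof of Proposition 3.2

The function $\Delta$ is admissible, and so is the average of two admissible functions.

(a) Take $p=(\Delta+\sigma^2/\kappa)/2$ with $\kappa>\kappa^\star$, and let $\kappa$ decrease to $\kappa^\star$.

(b) Put $c_t=\sqrt{\mathbb Q_t^\star|Z_{\mathrm{opt},t}|}$ and $\bar c_h=\sum_{t>h}c_t$. On the optimal triples of a step $t$ with $c_t>0$, define

$$p'=\min_{h<t}\frac{\Delta_{\min,h}\,c_t}{\bar c_h},$$

where an empty minimum is infinite. Set $p'=0$ elsewhere. After a deviation at step $h$, the values of $p'$ add up to at most $\Delta_{\min,h}$. So $p'$ is admissible. Moreover,

$$\sum_{x\in Z_{\mathrm{opt}}}\frac{\sigma^2(x)}{p'(x)}\le\sum_t\sum_{h<t}\frac{c_t\bar c_h}{\Delta_{\min,h}}=\sum_h\frac{\bar c_h^2}{\Delta_{\min,h}} .$$

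Take $p=(\Delta+p')/2$.

(c) We recall the definition of the return gap. Let $t_0$ be the first step with positive gap, and let $\mathcal B(x)$ be the event that $x$ is visited at a step $h\ge t_0$. If no policy gives this event positive probability, then $\overline{\mathrm{gap}}(x)=0$. Otherwise $\overline{\mathrm{gap}}(x)=\max\{\Delta(x),\rho(x)\}$, where

$$\rho(x)=\min_{\pi:\ \Pr^\pi(\mathcal B(x))>0}\frac1H\,\mathbb E^\pi\Big[\sum_{t\le h}\Delta(x_t)\,\Big|\,\mathcal B(x)\Big]>0 .$$

Let $p=\overline{\mathrm{gap}}/2$ where this is positive, and let $p$ be an arbitrarily large constant elsewhere. At most $H$ of the events $\mathcal B(x)$ occur together, so $\mathbb E^\pi\sum_{t\ge t_0}\rho(x_t)\le\mathbb E^\pi\sum_t\Delta(x_t)$. Therefore

$$\mathbb E^\pi\sum_{t\ge t_0}(p-\Delta)(x_t)\le0\quad\text{for every }\pi .\tag{23}$$

It remains to show that $p$ is admissible. Otherwise, choose a violating deviation $x=(z,a)$ with the largest step $h$. Let $\hat\pi$ be an optimal policy for the reward $p-\Delta$ that breaks ties toward zero-gap actions. At on-path nodes after step $h$, suboptimal actions have value at most zero for this reward, while zero-gap actions have value at least zero. So $\hat\pi$ plays zero-gap actions there.

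Consider a policy that reaches $z$ with positive probability, plays $a$ there, plays zero-gap actions at all other nodes up to step $h$, and then follows $\hat\pi$. Its first suboptimal triple, if there is one, is $x$. For this policy the left side of (23) is positive, a contradiction. ∎

## G Proof of Theorem 3.3

**Construction.** Besides the $S-4$ decision states, use one waiting state and three absorbing states with per-step rewards $0$, $1/2$ and $1$. All other rewards are zero.

Let $H_0=\lfloor H/2\rfloor$. The initial state is a uniformly random decision state with probability $1/H_0$, and the waiting state otherwise. From the waiting state at step $h<H_0$, every action moves to a uniformly random decision state with probability $1/(H_0-h)$, and otherwise stays. From step $H_0$ on, the waiting state is absorbing. Each decision node at a step $h\le H_0$ is then reached with probability $\rho=1/((S-4)H_0)\ge1/(SH)$, under every policy.

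At a decision node, actions outside $\mathcal Y$ lead to the absorbing state with reward $1/2$. For $x\in\mathcal Y$, put

$$H'=H-h\ge H/2,\qquad q=\frac{2(\varsigma_x+\Delta_x^2)}{H'^2},\qquad q^\pm=q\mp\frac{\Delta_x}{H'} .$$

The triple $x$ leads to the absorbing states with rewards $1$, $0$ and $1/2$ with probabilities $q^+$, $q^-$ and $1-2q$. The assumptions give $\Delta_x^2\le\varsigma_x/32$, so $2q<1$. They also give $\Delta_x/H'\le\varsigma_x/H'^2$, so $q^+\ge\varsigma_x/H'^2$.

Direct calculation gives $\Delta(x)=\Delta_x$ and $\sigma^2(x)=\mathrm{Var}^\star(x)=\varsigma_x$. The function equal to $\Delta$ on $\mathcal Y$, zero at the three rewarding absorbing states, and infinite elsewhere is admissible. This proves (a).

**Change of measure.** Fix $x=(z,a)\in\mathcal Y$. Form a second MDP, with law $\Pr'$, by exchanging $q^+$ and $q^-$ at $x$. In it, every other action at $z$ has gap at least $\Delta_x$. The relative entropy of one transition from $x$ is

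$$(q^--q^+)\log\frac{q^-}{q^+}\le\frac{(q^--q^+)^2}{q^+}\le\frac{4\Delta_x^2}{\varsigma_x}.$$

Let $N_x$ and $N_z$ be the total numbers of visits to $x$ and $z$, and let $\mathcal E=\{N_x\ge\rho K/4\}$. A Chernoff bound gives $\Pr'(N_z\le\rho K/2)\le e^{-\rho K/8}\le8/(\rho K)$. The regret assumption in the two MDPs therefore implies

$$\Pr(\mathcal E)+{\Pr}'(\mathcal E^c)\le\frac{8K^{-1/4}}{\rho\Delta_x}+\frac8{\rho K}\le\frac12K^{-1/8}.$$

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that the left side is at least $\frac12\exp(-\mathrm{KL}(\Pr\|\Pr'))$. By the chain rule, this relative entropy is at most $4\Delta_x^2\,\mathbb EN_x/\varsigma_x$. Hence $\mathbb EN_x\ge\varsigma_x\log K/(32\Delta_x^2)$. Multiplying by $\Delta_x$ and summing over $\mathcal Y$ proves (b). ∎

## H Proofs of Theorems 3.4 and 3.5

Let $N^\circ(x)$ be the number of visits to $x$ while its node is unsettled. The action at a node can change only when such a visit completes a stage. By Lemma C.1(b),

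$$N_{\mathrm{switch}}\le4H\sum_x\log\big(1+N^\circ(x)/H^2\big),\qquad\sum_xN^\circ(x)\le HK .\tag{24}$$

**Proof of Theorem 3.4.** By concavity, the triples in $Z_{\mathrm{mul}}$ contribute at most $4H|Z_{\mathrm{mul}}|\log(1+K/|Z_{\mathrm{mul}}|)$ to (24).

For the other triples, apply Lemma F.1 under (I), with $j=1$ and $w=0$. Then $\Psi_w=0$. By Lemma E.1(c) and (d), a visit to $x\notin Z_{\mathrm{mul}}$ at an unsettled node in a good episode has error at least $\Delta_{\min}/3$, so it is counted. Some episode fails to be good with probability at most $1/K$. Hence $\mathbb EN^\circ(x)\le\mathbb EN(x)+1$.

Let $\bar N$ be the average of $\mathbb EN(x)$ over all $SAH$ triples. Since $\Lambda(x)\le2H^2\mathbb EN(x)$, inequality (16) gives

$$w_0\bar N\lesssim\sqrt{\ell^3\iota H^2\bar N}+H^3\iota\iota_\Delta .$$

It follows that $\bar N\lesssim(H^4\iota/\Delta_{\min})^2$. Also $\bar N\le K$, so $\log(2+\bar N)\lesssim\iota_\Delta$. By Jensen's inequality, these triples contribute at most $4H^2SA\log(2+\bar N)\lesssim H^2SA\iota_\Delta$ in expectation. ∎

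**Proof of Theorem 3.5.** The switching bound follows from (24) by concavity. For the regret, use the first inequality of (18) with $p=0$, so that $4\Gamma=\mathfrak R$. The expected sum of $\sigma^2$ along any episode is at most $\mathsf V_1$. By Cauchy–Schwarz,

$$\mathfrak R\lesssim\Big(\iota\,SAH\sum_x\sigma^2(x)\mathbb EN(x)\Big)^{1/2}+H^4SA\iota\iota_\Delta\le\sqrt{\mathsf V_1SAT\iota}+H^4SA\iota^2 .$$

Together with (9), this proves the theorem. ∎
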